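# Acceleration with fixed weights is unstable under a linesearch technique: divergence and a sharp trade-off for convex and bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider forward-backward methods that combine a backtracking linesearch, reset to the same trial step at every iteration, with inertial and viscosity weights chosen in advance. We prove that such methods cannot be both accelerated and stable. First, for three standard linesearch tests and every inertial sequence tending to one, we construct a strongly convex function on the plane, with Lipschitz gradient, on which the iterates diverge exponentially. In particular, FISTA can diverge when its backtracking is reset. Second, we treat all schemes with arbitrary real weights and unlimited memory. If such a scheme improves the $1/N$ error bound by a factor $m$ on scalar quadratics, then on some strongly convex problem it multiplies the distance to the solution by $e^{\Omega(m)}$. This is sharp up to the constant in the exponent. As an application, no error bound that depends polynomially on the inverse of the smallest accepted step can be better than $1/(N\log N)$.

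**Keywords:** accelerated algorithm; convex bilevel optimization; inertial step; linesearch technique; divergence; lower bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $H$ be a real Hilbert space, let $\phi$ be convex and differentiable, and let $\psi$ be proper, convex and lower semicontinuous. The convex bilevel problem is

$$\min_{z\in S^\star}h(z),\tag{1.1}$$

where $h$ is strongly convex and $S^\star$ is the solution set of the inner problem

$$\min_{z\in H}\ \Phi(z):=\phi(z)+\psi(z).\tag{1.2}$$

Many methods for these problems are built on the forward-backward map

$$J_\mu(u)=\operatorname{prox}_{\mu\psi}(u-\mu\nabla\phi(u)).\tag{1.3}$$

Sabach and Shtern [1] combined it with a viscosity step, Shehu et al. [2] added inertia, and Boţ et al. [3] proved accelerated rates for a method with Nesterov momentum. These methods use a Lipschitz constant of $\nabla\phi$. Bello Cruz and Nghia [4] chose $\mu$ by a linesearch instead, and Hanjing, Jailoka and Suantai [5] introduced a linesearch that tests two consecutive steps.

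Hanjing, Thongpaen and Suantai [6] combined the latter linesearch with viscosity and inertia. Their linesearch is *reset*: it starts from the same trial step $\sigma$ at every iteration. They proved strong convergence, without a rate, when the inertial term is cut off at a prescribed length $\xi_k$. Their experiments use the weights of Nesterov's method and FISTA [7, 8] with $\xi_k=10^{50}/k^2$, so the cut-off has no effect at the scale of the data. This raises two questions.

- Does the method converge without the cut-off?
- Can any choice of weights, however elaborate, accelerate a reset linesearch?

The known accelerated analyses do not answer them. They either force the steps to decrease [4, 7, 8] or recompute the weights from the steps [9, 10]. We know of no earlier result showing that some such precaution is necessary.

In this work, we answer both questions negatively. Theorem 5 gives exponential divergence on one smooth, strongly convex function of two variables. It covers the Armijo and Beck–Teboulle tests and the tests of [4, 5], with all admissible parameters. Theorem 8 covers every scheme that combines earlier points with predetermined weights. It shows that a speed-up by a factor $m$ costs an error amplification $e^{\Theta(m)}$.

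The closest earlier results concern perturbed methods. Fast methods are sensitive to oracle errors [11, 12] and to changes in the data [13]. Assran and Rabbat [14] showed that Nesterov's method can diverge with sampled gradients. Attia and Koren [15] showed that two of its runs can separate exponentially fast. Lemma 4 uses the mechanism of [14, 15]: a product of inertial steps with varying gains can be unstable. Here, however, the oracle is exact, the function is fixed, and the linesearch itself selects the harmful steps.

The use of polynomials to analyze predetermined weights is classical; see [16]. Recent lower bounds [17, 18] rule out Nesterov's rate for gradient descent and the heavy-ball method with predetermined parameters. The class treated here contains FISTA itself.

## 2. Notations and instruments for the analysis

A *problem* is a pair $(\phi,\psi)$ as in (1.2) such that $S^\star\neq\emptyset$ and $\nabla\phi$ is $L$-Lipschitz on $H$ for some $L$. All our examples therefore satisfy the weaker assumptions of [4, 6]. Put

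$$D_\phi(v,u)=\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle .$$

Fix $\sigma>0$ and $\theta\in(0,1)$. The *trial steps* are $\sigma,\theta\sigma,\theta^2\sigma,\dots$. For a point $u$ and a trial step $\mu$, let $v=J_\mu(u)$, $y=J_\mu(v)$, and

$$d_1=\|v-u\|,\quad d_2=\|y-v\|,\quad e_1=\mu\|\nabla\phi(v)-\nabla\phi(u)\|,\quad e_2=\mu\|\nabla\phi(y)-\nabla\phi(v)\|.$$

We consider three tests.

| | Acceptance test | Parameters | $\nu$ |
|---|---|---|---|
| Linesearch 0 | $\mu D_\phi(v,u)\le\delta d_1^2$ | $0<\delta<1$ | 1 |
| Linesearch 1 [4] | $e_1\le\delta d_1$ | $0<\delta<\frac12$ | 1 |
| Linesearch 2 [5, 6] | $\rho e_1+(1-\rho)e_2\le\delta(d_1+d_2)$ | $0<\rho\le\frac12,\ 0<\delta<\frac\rho4$ | 2 |

Linesearch 0 is Armijo's rule when $\psi=0$, and it is the test of [8] when $\delta=\frac12$. For Linesearches 0 and 1 we set $\rho=1$.

In each case, define $T(u)=J_\mu^\nu(u)$, where $\mu$ is the first accepted trial step. The tests are invariant under isometries of $H$ and under the rescaling $(\phi,\psi,u)\mapsto(s^2\phi(\cdot/s),s^2\psi(\cdot/s),su)$. The letters $c,C$ denote positive constants that depend only on $\theta,\delta,\rho$ and may change from line to line.

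The first lemma collects standard properties; compare [4] and [6, Lemma 5].

**Lemma 1.** *For each of the three linesearches, the following hold.*

1. *The step $\mu$ is accepted if $e_i\le\delta d_i$ for all $i\le\nu$. In particular, the search terminates.*
2. *If $\mu$ is accepted, then $\mu D_\phi(v,u)\le\bar\delta d_1^2$, where $\bar\delta=\max\{\delta,\frac23\}<1$.*
3. *If $\delta\le\frac12$, then $\|T(u)-z\|\le\|u-z\|$ for all $z\in S^\star$.*

**Proof:** Convexity gives $\mu D_\phi(v,u)\le e_1d_1$. This proves 1), and also 2) for Linesearches 0 and 1. For Linesearch 2, nonexpansiveness of the proximal map gives $d_2\le d_1+e_1$. Hence $(\rho-\delta)e_1\le2\delta d_1$, and so $e_1\le\frac23d_1$.

For 3), add the subgradient inequalities for $\psi$ at $v$ and for $\phi$ at $u$. Since $\Phi(v)\ge\Phi(z)$, we get

$$\|v-z\|^2\le\|u-z\|^2-d_1^2+2\mu D_\phi(v,u).$$

This suffices when $\nu=1$. When $\nu=2$, add the same inequality for the second step and use

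$$2(e_1d_1+e_2d_2)\le\frac{2\delta}{\rho}(d_1+d_2)^2\le d_1^2+d_2^2.\qquad\square$$

**Lemma 2** ([19]). *Let $(x_i,g_i,f_i)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that*

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j.$$

*Then some convex $\phi$ with $L$-Lipschitz gradient satisfies $\phi(x_i)=f_i$ and $\nabla\phi(x_i)=g_i$ for all $i$.*

The next lemma is a standard consequence of the extremal property of Chebyshev polynomials.

**Lemma 3.** *Let $\alpha,\ell>0$. Let $p$ be a real polynomial with $p(0)=1$ and $|p(x)|\le\frac12$ whenever $\alpha\le x\le\ell$. Then*

$$M:=\max_{z\in\mathbb C,\ |z|=2\ell}|p(z)|\ \ge\ \tfrac18\,2^{\sqrt{\ell/\alpha}/4}.$$

**Proof:** Let $d=\lfloor\frac14\sqrt{\ell/\alpha}\rfloor$. It suffices to prove $M\ge2^{d-2}$. Since $M\ge1$, we may assume $d\ge1$.

By Cauchy's estimates, the Taylor polynomial $p_d$ of degree $d$ differs from $p$ by at most $M2^{-d}$ on $[0,\ell]$. The extremal property gives

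$$1=p_d(0)\le\cosh\!\big(2d\operatorname{artanh}\sqrt{\alpha/\ell}\big)\max_{[\alpha,\ell]}|p_d|\le\cosh\!\big(\tfrac8{15}\big)\big(\tfrac12+M2^{-d}\big).$$

As $\cosh\frac8{15}<\frac43$, we obtain $M2^{-d}\ge\frac14$. $\square$

## 3. Main theorems

### 3.1. Divergence of the inertial linesearch method

The following algorithm is the method of [6] for $h=\frac12\|\cdot\|^2$ and $\operatorname{dom}\psi=H$, without the cut-off.

> **Algorithm 1.** Inertial viscosity method with a reset linesearch.
>
> Take $x_1=y_0$, $\eta_k\ge0$ and $\lambda_k\in[0,1)$. For $k\ge1$, compute
> $$u_k=(1-\lambda_k)x_k,\qquad y_k=T(u_k),\qquad x_{k+1}=y_k+\eta_k(y_k-y_{k-1}).$$

Throughout this subsection, $\eta_k\to1$ and $\lambda_k\to0$. FISTA is the case $\lambda_k=0$ with its usual weights.

We first study a linear model in $\mathbb C$. Split the indices into *free* and *stalled* ones. Start from $y_0=1$ and replace $y_k=T(u_k)$ by

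$$y_k=q^\nu u_k\quad(k\text{ free}),\qquad y_k=\zeta u_k\quad(k\text{ stalled}).\tag{3.1}$$

The *marked points* of a free index $k$ are $q^iu_k$ for $0\le i\le\nu$. The only marked point of a stalled index $k$ is $u_k$.

**Lemma 4.** *Let $E\subset\mathbb C$ be compact with $E\cap\mathbb R=\{1\}$. There are $q\in(1-\delta,1)$, $\varepsilon>0$ and a splitting of the indices such that the following hold whenever $|\zeta-1|\le\varepsilon$.*

1. *$\liminf_k|u_k|^{1/k}>1$.*
2. *$\operatorname{dist}(p/u_k,E)>\varepsilon$ for every stalled $k$ and every marked point $p$ of another index.*

**Proof:** Let $\mathbb F$ be the countable field generated by all $\eta_k$ and $\lambda_k$. Fix $K\in(2,3)$ transcendental over $\mathbb F$. For an integer $n\ge4$, put

$$s=\frac n{K+1}-1,\qquad Q=\frac{Ks}{n-s}=\frac{K(n-K-1)}{(n+1)K+1},\qquad q=Q^{1/\nu}.$$

Then $0<Q<1$, and $Q\to1$ as $n\to\infty$. Fix $n$ with $q>1-\delta$. Note that $q$ is transcendental over $\mathbb F$. The free indices will be $1,\dots,k_0$ and $k_0+jn$ for $j\ge1$, where $k_0$ is chosen below.

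Say that an orbit is *separated* if its marked points are real and nonzero, and no stalled $u_k$ equals a marked point of another index.

**Step 1: The limit orbit.** Take $\eta_k=1$, $\lambda_k=0$ and $\zeta=1$, and extend the periodic splitting to $\mathbb Z$. Since $(K+1)(s+1)=n$, the recursion has the solution

$$y_{k_0+jn+i}=(-K)^j(i-s)\quad(0\le i<n),\qquad u_{k_0+jn+i}=(-K)^j(i-s)\quad(0<i\le n).\tag{3.2}$$

Let $\mathcal A$ be the matrix that advances $(y_k,y_{k-1})$ through one period, starting at a free index. It has determinant $Q$ and eigenvalue $-K$. Its other eigenvalue is therefore $-Q/K$.

We have $(K+1)(i-s)=(i+1)K+i+1-n$. Comparing degrees and leading coefficients in $K$ shows that the numbers $(-K)^j(i-s)$, for $j\in\mathbb Z$ and $0\le i\le n$, are distinct and nonzero. If $\nu=2$, the remaining marked points $qu_k$ lie outside $\mathbb Q(K)$, because the rational function $Q$ has a simple zero at $K=0$. Thus (3.2) is separated.

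**Step 2: The orbit with the given weights and $\zeta=1$.** Its marked points are polynomials in $q$ over $\mathbb F$. Each free step raises the degree by $\nu$. The following extrapolation and viscosity step multiply the leading coefficient by $(1-\lambda_{k+1})(1+\eta_k)\neq0$.

For a free index $k\ge k_0$, consider the coefficients of $q^{\deg y_k}$ in $y_k,u_{k+1},\dots,u_{k+n}$. Divided by the first one, they tend to $1,2,\dots,n+1$ as $k\to\infty$. For large $k_0$ they are therefore distinct and nonzero. All other marked points have different degrees. Hence this orbit is separated for every large $k_0$.

**Step 3: Growth.** Let $(\alpha_j,\beta_j)$ be the coordinates of $(y_{k_0+jn},y_{k_0+jn-1})$ in an eigenbasis of $\mathcal A$, with $\alpha_j$ belonging to $-K$.

When all steps are free, the state is real and nonzero, and the one-step matrices tend to $\left(\begin{smallmatrix}2Q&-Q\\1&0\end{smallmatrix}\right)$. This matrix has no real eigenvector, so the line spanned by the state cannot converge. Hence there is $t>0$ such that $|\beta_0|\le t|\alpha_0|$ for infinitely many choices of $k_0$.

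Let $\epsilon_j$ be the largest entrywise difference, in the eigenbasis, between $\mathcal A$ and the actual matrix of period $j$. If $|\beta_j|\le t|\alpha_j|$, then

$$|\alpha_{j+1}+K\alpha_j|\le(1+t)\epsilon_j|\alpha_j|,\qquad|\beta_{j+1}|\le\tfrac12|\beta_j|+(1+t)\epsilon_j|\alpha_j|.$$

Choose $k_0$ as above and large, and take $\zeta$ near $1$, so that $(1+t)\epsilon_j\le\min\{K-2,t\}$ for all $j$. Induction gives

$$|\alpha_{j+1}|\ge2|\alpha_j|,\qquad\Big|\frac{\beta_{j+1}}{\alpha_{j+1}}\Big|\le\frac14\Big|\frac{\beta_j}{\alpha_j}\Big|+\frac{(1+t)\epsilon_j}2\le t.\tag{3.3}$$

As $(j,\zeta)\to(\infty,1)$, we have $\epsilon_j\to0$. Hence $\beta_j/\alpha_j\to0$ and $\alpha_{j+1}/\alpha_j\to-K$. The marked points of period $j$, divided by $\alpha_j$, therefore converge to a fixed nonzero multiple of those in one period of (3.2). This proves 1).

**Step 4: Uniform separation.** Suppose that 2) fails for every $\varepsilon$. Then there is a sequence of counterexamples with $\zeta\to1$ and $p/u_k\to d\in E$. Since $d\neq0$, Step 3 leaves two possibilities along a subsequence.

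- Both indices are constant. Then $d$ is real and different from $1$ by Step 2.
- Both indices tend to infinity with bounded difference. Then $d$ is real and different from $1$ by Steps 1 and 3.

Both contradict $E\cap\mathbb R=\{1\}$. $\square$

We now construct a function on which the linesearch produces (3.1).

**Theorem 5.** *Fix any of the three linesearches, any admissible parameters, and any sequences $\eta_k\to1$ and $\lambda_k\to0$ in Algorithm 1. There is a strongly convex $\phi:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and minimizer $0$, such that Algorithm 1 with $\psi=0$ and $y_0=(1,0)$ satisfies*

$$\liminf_{k\to\infty}\|y_k\|^{1/k}>1.$$

*The accepted steps take only two values.*

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. Choose $M>0$ with $(1-\bar\delta)(1+M^2/4)>1$, and let $w=1+iM$. Apply Lemma 4 to the closed disc $E$ with center $w$ and radius $M$. Put $a=(1-q)/\sigma$.

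For small $\tau>0$, define the affine function

$$A(p)=\tfrac12|1-\tau w|^2+\langle w,p-1+\tau w\rangle.$$

It exceeds $\frac12|p|^2$ exactly on the open disc $E_\tau$ with center $w$ and radius $|1-(1+\tau)w|$. This radius tends to $M$ as $\tau\to0$.

Let $U\subset\mathbb C\setminus\{0\}$ have finitely many points in each bounded set. Define

$$F_U(p)=\max\Big\{\tfrac12|p|^2,\ \sup_{u\in U}|u|^2A(p/u)\Big\},$$

$$\phi_U(p)=a\,\frac{1+\tau}{2+\tau}\Big(\tfrac12|p|^2+\min_{p'}\Big\{F_U(p')+\frac{|p-p'|^2}{2\tau}\Big\}\Big).$$

Only finitely many discs $uE_\tau$ meet a bounded set, so $F_U$ is finite and convex. The inner minimum is its Moreau envelope. Hence $\phi_U$ is strongly convex with Lipschitz gradient. Moreover, $\phi_U(0)=0$ and

$$\phi_U\ge\phi_\emptyset=\tfrac a2|\cdot|^2.\tag{3.4}$$

We use the following locality property. Let $V\subset U$, and suppose that $p'=\operatorname{prox}_{\tau F_V}(p)$ lies in no disc $uE_\tau$ with $u\in U\setminus V$. Then $F_U\ge F_V$ with equality at $p'$, so $p'=\operatorname{prox}_{\tau F_U}(p)$. Consequently, $\phi_U$ and $\phi_V$ have the same value and gradient at $p$.

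First consider $U=\{1\}$. Since $w\in\partial F_{\{1\}}(1-\tau w)$, the proximal point of $1$ is $1-\tau w$. Thus, as $\tau\to0$,

$$\phi_{\{1\}}(1)\to\tfrac a2,\qquad g:=\nabla\phi_{\{1\}}(1)\to a\big(1+\tfrac{iM}2\big).$$

If a step $\mu$ is accepted at $1$, then Lemma 1(2) and (3.4) give

$$\tfrac a2-a\mu\operatorname{Re}g\ \le\ \phi_{\{1\}}(1-\mu g)\ \le\ \phi_{\{1\}}(1)-(1-\bar\delta)\mu|g|^2.\tag{3.5}$$

By the choice of $M$, this forces $\mu\le\mu_\tau$, where $\mu_\tau\to0$.

The subgradients of $F_{\{1\}}$ are bounded on bounded sets, uniformly in $\tau$. Hence all points tested with steps $\mu\le\mu_\tau$, and their proximal points, tend to $1$ uniformly. In particular, $\zeta:=T(1)\to1$.

Now take $\tau$ small and generate the orbit (3.1) with this $\zeta$. Let $U$ be the set of its stalled points $u_k$, and put $\phi=\phi_U$. The set $U$ is admissible by Lemma 4(1). We verify that $T(u_k)=y_k$ for every $k$.

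**Case 1: $k$ is free.** By Lemma 4(2) and locality, $\phi$ has the same value and gradient as $\frac a2|\cdot|^2$ at every marked point of index $k$. Since $\sigma a<\delta$, Lemma 1(1) shows that $\sigma$ is accepted. Thus $T(u_k)=q^\nu u_k$.

**Case 2: $k$ is stalled.** By Lemma 4(2) and locality, $\phi$ has the same value and gradient as

$$\phi_{\{u_k\}}=|u_k|^2\phi_{\{1\}}(\cdot/u_k)$$

at $u_k$ and at all points tested with steps $\mu\le\mu_\tau$. Larger steps are rejected for both functions, because (3.5) uses only (3.4) and the value and gradient at the starting point. By invariance of the tests, the accepted step is the one accepted for $\phi_{\{1\}}$ at $1$. Thus $T(u_k)=\zeta u_k$.

Algorithm 1 therefore generates (3.1), and Lemma 4(1) completes the proof. $\square$

### 3.2. A sharp trade-off for all fixed weights

A *fixed-weight scheme with $N$ linesearches* is given by real numbers $c_{k,j}$ and the recursion

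$$u_k=y_0+\sum_{1\le j<k}c_{k,j}(y_j-u_j)\quad(1\le k\le N+1),\qquad y_k=T(u_k)\quad(1\le k\le N).\tag{3.6}$$

Its output is $u_{N+1}$. The weights may depend on $N$ and on the linesearch parameters, but not on the problem. Every predetermined affine combination of earlier points $u_j,y_j$ has this form. The definition thus includes multi-step inertia, over-relaxation, averaging, anchoring at $y_0$ and scheduled restarts.

If two rows with $k\le N$ coincide after padding with zeros, the corresponding linesearches always give the same result. We may delete one and merge their columns. Repeating this gives a *reduced* scheme, with distinct rows and the same output.

Replacing $(\phi,\psi)$ by $(\sigma\phi,\sigma\psi)$, we assume $\sigma=1$ in the next two lemmas. Fix $a\in(0,\delta/8)$ such that $\rho\neq(1-\rho)s_1$, where

$$s_\mu=\frac{1-\mu a}{1+\mu a}.$$

For a function $g:\mathbb R\to\mathbb R$, put

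$$S_\mu(x)=\frac{x-\mu g(x)}{1+\mu a}.$$

This is the map (1.3) for $\phi'=g$ and $\psi=\frac a2x^2$. Given trial steps $\mu_1,\dots,\mu_N$, the *scalar run* is (3.6) with $y_0=1$ and $y_k=S_{\mu_k}^\nu(u_k)$.

**Lemma 6.** *Fix a reduced scheme, trial steps $\mu_1,\dots,\mu_N$ and $0<\tau<a/2$. There is $g$ with $g(0)=0$ and $\operatorname{Lip}(g-a\,\mathrm{id})\le\tau$ such that $u_1,\dots,u_N$ in the scalar run are distinct and nonzero. If $\nu=1$, then also*

$$S_\mu(u_k)\notin\{0,y_1,\dots,y_N\}\quad\text{for every }k\le N\text{ and every trial step }\mu\ne\mu_k.$$

**Proof:** The run evaluates $g$ at $\nu N$ points in turn. We choose these values successively, keeping all difference quotients of $g-a\,\mathrm{id}$ in $(-\tau,\tau)$. At a new point, the admissible values form a nonempty open interval.

Let $\mathbb K_0$ be the countable field generated by $a$, $\theta$ and the weights. Choose the $i$th value outside $\mathbb K_{i-1}$, and adjoin it to obtain $\mathbb K_i$. The *level* of a number is the least $i$ for which it belongs to $\mathbb K_i$.

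Then $S_\mu(u_k)$ has level $\nu(k-1)+1$, while $y_k$ and $y_k-u_k$ have level $\nu k$. Hence $1,y_1-u_1,y_2-u_2,\dots$ are linearly independent over $\mathbb K_0$. By (3.6), the points $u_k$ are distinct and nonzero, and their levels are divisible by $\nu$. If $\nu=2$, the intermediate points have distinct odd levels. Thus every evaluation point is new, and the construction continues. At the end, extend $g-a\,\mathrm{id}$ piecewise linearly to $\mathbb R$ with the same Lipschitz bound.

The last assertion follows by comparing levels, since $\mu\mapsto S_\mu(u_k)$ is injective. $\square$

The next lemma shows that the linesearch can be made to follow any pattern of long and short steps.

**Lemma 7.** *For every $\ell\in(0,1)$ there is a trial step $\mu_-\in[c\ell,2\ell]$ with the following property. Take any reduced scheme, any $\mu_1,\dots,\mu_N\in\{1,\mu_-\}$, and $g$ from Lemma 6 with $\tau$ sufficiently small. Then there is a problem on a Euclidean space $\mathbb R\times H'$ such that:*

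1. *$\Phi$ is strongly convex with minimizer $0$, and $\Phi(x,0)-\Phi(0)\ge\frac a2x^2$;*
2. *the scheme started at $(1,0)$ accepts the steps $\mu_k$ and reproduces the scalar run on the first axis;*
3. *for Linesearches 1 and 2, $L\le C/\ell^2$.*

*The dimension is at most $C/\ell$.*

**Proof: Case 1: Linesearch 0.** Let $\mu_-$ be the largest trial step not exceeding $\ell$. By Lemma 6, there is $\chi\in C_c^\infty(\mathbb R)$ that vanishes at $0,y_1,\dots,y_N$ and equals $1$ at every $S_\mu(u_k)$ with trial step $\mu>\mu_k$. On $\mathbb R^2$, define

$$\phi(x,w)=\int_0^xg+\frac L2w^2,\qquad\psi(x,w)=\frac a2x^2+\epsilon\chi(x)\sin\frac w\epsilon+\frac{L'}2w^2.$$

Choose $\epsilon>0$ so small that $\psi_{xx}\ge a/2$. Then choose $L'$ so large that $\psi$ is strongly convex.

We have $\nabla\psi(x,0)=(ax,\chi(x))$. Hence $J_\mu(x,0)$ lies on the first axis exactly when $\chi(S_\mu(x))=0$, and it then equals $(S_\mu(x),0)$. The point $J_\mu(x,0)$ does not depend on $L$.

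At $(u_k,0)$, the step $\mu_k$ stays on the axis and is accepted, since $\operatorname{Lip}g<\delta$. Each larger trial step gives a point with $w\neq0$, where $D_\phi\ge Lw^2/2$. There are finitely many such trials, so all are rejected when $L$ is large. Assertion 1) follows from $g(0)=\chi(0)=0$.

**Case 2: Linesearches 1 and 2.** Let $\psi=\frac a2x^2$ on the first axis and $\psi=+\infty$ elsewhere. We shall prescribe

$$\nabla\phi(x,0)=B(x)=(g(x),b(x),W(x))\in\mathbb R\times\mathbb R\times\mathbb C^n,$$

where $n=\lceil\max\{1/\ell,1/(1-\theta)\}\rceil$. Then $J_\mu(x,0)=(S_\mu x,0)$. Since $S_\mu x/x\in(0,1)$ for $x\ne0$, both tests read

$$\mu\Big(\rho\|B(S_\mu x)-B(x)\|+(1-\rho)\|B(S_\mu^2x)-B(S_\mu x)\|\Big)\le\delta|x-S_\mu^\nu x|.\tag{3.7}$$

*Step 1: A model in which the long step is exactly at the threshold.* Put

$$\Delta(\mu)=\frac{\delta(1-s_\mu^\nu)}{(1-s_\mu)(\rho+(1-\rho)s_\mu)}\in\big[\delta,\tfrac12\big).$$

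For $\omega\in(2a,3a)$, define $\beta>0$ by $a^2+\beta^2+\omega^2=\Delta(1)^2$. Let $W(0)=0$ and

$$W(x)=\frac{\omega x}{\sqrt n}\Big(\exp\frac{2\pi ij\log|x|}{\log s_1}\Big)_{j=1}^n,\qquad B_0(x)=(ax,\beta x,W(x)).$$

Then $\operatorname{Lip}B_0\le Cn$. Direct calculation gives $\|B_0(s_\mu x)-B_0(x)\|=\Lambda(\mu)(1-s_\mu)|x|$, where

$$\Lambda(\mu)^2=\Delta(1)^2+\frac{2\omega^2s_\mu}{(1-s_\mu)^2}\Big(1-\frac1n\sum_{j=1}^n\cos2\pi jt_\mu\Big),\qquad t_\mu=\frac{\log s_\mu}{\log s_1}\in\Big[\frac\mu2,\mu\Big].\tag{3.8}$$

For $g=a\,\mathrm{id}$, $B=B_0$ and $x\ne0$, test (3.7) becomes $\mu\Lambda(\mu)\le\Delta(\mu)$. Equality holds at $\mu=1$.

If $2/n\le\mu\le\theta$, then $t_\mu\in[1/n,1-1/n]$. The average of cosines in (3.8) is then at most $1/(n\sin\pi t_\mu)\le\frac12$. Since $s_\mu\ge\frac14$ and $1-s_\mu\le2\mu a$, we get

$$\mu\Lambda(\mu)\ge\frac{\omega}{4a}>\frac12.$$

These steps are rejected. On the other hand, every step $\mu\le\delta/\operatorname{Lip}B_0$ is accepted. The first accepted trial step below $1$, which we call $\mu_-$, therefore lies in $[c/n,2/n)\subset[c\ell,2\ell]$.

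For $\mu<1$, the quantity $\Lambda(\mu)$ is strictly increasing in $\omega$. By excluding countably many $\omega$, we ensure that equality holds at no trial step below $1$.

*Step 2: Prescribing where the long step is accepted.* Now take $g$ from Lemma 6 and write $S=S_1$. Let $X$ be the Banach space of real Lipschitz functions vanishing at $0$, with the Lipschitz norm. Since $\operatorname{Lip}(S-s_1\mathrm{id})\le\tau$, the operator $\mathcal Cf=f\circ S$ satisfies

$$\|\mathcal C\|\le s_1+\tau,\qquad\|\mathcal C^{-1}\|\le(s_1-\tau)^{-1}.$$

Recall that $s_1<1$ and $\rho\ne(1-\rho)s_1$. By Neumann series in $\mathcal C$ or $\mathcal C^{-1}$, both $I-\mathcal C$ and $\rho I+(1-\rho)\mathcal C$ have inverses that remain bounded as $\tau\to0$.

Put $Z=\{0\}\cup\{u_k:\mu_k=1\}$, and let $G\in X$ solve

$$\rho G(x)+(1-\rho)G(Sx)=\delta(x-S^\nu x)+\tau\operatorname{sgn}(x)\operatorname{dist}(x,Z).\tag{3.9}$$

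As $\tau\to0$, the following limits hold in the Lipschitz norm:

$$G\to\Delta(1)(1-s_1)\mathrm{id},\qquad g-g\circ S\to a(1-s_1)\mathrm{id},\qquad W-W\circ S\to(1-s_1)W.$$

For the last one, note that $W'$ is a smooth periodic function of $\log|x|$. Consequently, the function

$$V=G^2-(g-g\circ S)^2-\|W-W\circ S\|^2$$

satisfies $V(0)=0$ and $V'(x)=2\beta^2(1-s_1)^2x\,(1+o(1))$, uniformly for almost all $x$. Integration gives $V(x)=\beta^2(1-s_1)^2x^2(1+o(1))$.

For small $\tau$, we may therefore define $\Sigma(x)=\operatorname{sgn}(x)\sqrt{V(x)}$, and $\Sigma\to\beta(1-s_1)\mathrm{id}$ in $X$. Set $b=(I-\mathcal C)^{-1}\Sigma$. Then

$$\|B(Sx)-B(x)\|=|G(x)|,\qquad\operatorname{Lip}(B-B_0)\to0.$$

Since $G(x)$ has the sign of $x$, equation (3.9) shows that the step $1$ passes (3.7) exactly when $x\in Z$. For small $\tau$, the finitely many strict tests with $\mu_-\le\mu\le\theta$ have the same outcome as in Step 1, uniformly in $x\neq0$. The points $u_k$ are distinct and nonzero, so the accepted step at $u_k$ is $\mu_k$.

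*Step 3: The objective.* We have $g'\ge a/2$ almost everywhere. Hence

$$\int_{x'}^x\big(g(t)-g(x')\big)\,dt\ge\frac a4(x-x')^2\ge\frac1{2L}\|B(x)-B(x')\|^2$$

for $L=2(\operatorname{Lip}B)^2/a\le C/\ell^2$. Apply Lemma 2 to the triples $\big((x,0),B(x),\int_0^xg\big)$, where $x$ ranges over $0$ and the finitely many points used by the linesearches. The resulting $\phi$ gives 2) and 3). Assertion 1) follows from $\nabla\phi(0)=0$. $\square$

We measure speed only on the scalar quadratics

$$\phi(x)=\tfrac\kappa2x^2,\qquad\psi=0,\qquad y_0=1,\qquad0<\sigma\kappa\le\delta.\tag{3.10}$$

On these problems the step $\sigma$ is always accepted. The plain forward-backward method has worst-case error of order $1/(\sigma N)$.

**Theorem 8.** *Fix any of the three linesearches, and let $1\le m\le N$.*

1. *Suppose that a fixed-weight scheme with $N$ linesearches satisfies $\phi(u_{N+1})\le1/(\sigma mN)$ on all problems (3.10). Then there is a strongly convex problem of dimension at most $CN/m$, with solution $z^\star$ and $R=\|y_0-z^\star\|>0$, on which every accepted step is at least $c\sigma m/N$ and*
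$$\|u_{N+1}-z^\star\|\ge\tfrac1{16}e^{cm}R,\qquad\Phi(u_{N+1})-\Phi(z^\star)\ge c\,e^{cm}\frac{R^2}\sigma.\tag{3.11}$$
*For Linesearches 1 and 2, this problem also satisfies $\sigma L\le C(N/m)^2$.*

2. *Conversely, let $m$ be an integer and $\delta\le\frac12$. Some fixed-weight scheme with at most $N$ linesearches has error at most $4/(\sigma mN)$ on all problems (3.10). On every problem, its output lies within $3^m\|y_0-z\|$ of each $z\in S^\star$.*

**Proof:** We may assume $\sigma=1$.

1) Reduce the scheme, and let $N'\le N$ be the number of remaining linesearches. Substitute $y_0=1$ and $y_j=(1-\gamma_j)u_j$ in (3.6). This gives

$$u_k=1-\sum_{j<k}c_{k,j}\gamma_ju_j.$$

By induction, the output is a polynomial $P(\gamma_1,\dots,\gamma_{N'})$ that is affine in each variable separately. Put $p(z)=P(z,\dots,z)$, so that $p(0)=1$.

On (3.10), every $\gamma_j$ equals $z=1-(1-\kappa)^\nu\in[\kappa,2\kappa]$. The hypothesis therefore gives $zp(z)^2\le4/(mN)$ on $(0,\delta]$. Set

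$$c_0=\frac a{600},\qquad\ell=\frac{c_0^2m}N,\qquad\alpha=\frac{16}{mN}.$$

Then $|p|\le\frac12$ on $[\alpha,\ell]$. By Lemma 3, there is a complex number $z$ with

$$|z|=2\ell,\qquad|p(z)|\ge\tfrac18\,2^{c_0m/16}.\tag{3.12}$$

We convert this constant complex gain into a varying real one. Take $\mu_-$ from Lemma 7, and put

$$\gamma_-=1-s_{\mu_-}^\nu\le4a\mu_-\le\ell,\qquad\gamma_+=1-s_1^\nu\ge a\ge2\ell.$$

Write $z=(1-t)\gamma_-+t\gamma_+$ with $t\in\mathbb C$. Then $|t|\le6\ell/a$. Since $P$ is affine in each variable,

$$p(z)=\sum_{\gamma\in\{\gamma_-,\gamma_+\}^{N'}}t^{\,n_+(\gamma)}(1-t)^{N'-n_+(\gamma)}P(\gamma),$$

where $n_+(\gamma)$ counts the entries equal to $\gamma_+$. The moduli of the coefficients have sum

$$(|t|+|1-t|)^{N'}\le e^{12N\ell/a}=e^{c_0m/50}.$$

Since $(\log2)/16>2/50$, it follows from (3.12) that some pattern $\gamma$ satisfies

$$|P(\gamma)|\ge\tfrac18e^{c_0m/50}.$$

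Apply Lemmas 6 and 7 to the corresponding steps. As $\tau\to0$, the gains $1-y_k/u_k$ tend to $\gamma_k$. For small $\tau$, the output therefore has norm at least $|P(\gamma)|/2$. Here $R=1$, and Lemma 7 gives (3.11) and all the remaining bounds.

2) Let $n=\lfloor N/m\rfloor\ge N/(2m)$. Run $m-1$ iterations of FISTA with $T^n$ in place of the forward-backward map. Then apply $T^n$ once more.

By Lemma 1(3), $T^n$ does not increase the distance to a solution. Each extrapolation has weight in $[0,1]$, so it at most triples the largest distance reached so far. This proves the bound $3^m$.

On (3.10), $T^n$ is multiplication by $1-Z$, where

$$z=1-(1-\kappa)^\nu,\qquad Z=1-(1-z)^n\ge nz(1-z)^{n-1}.$$

It is thus a unit gradient step for $Zx^2/2$. The FISTA estimate [8, Theorem 4.4] bounds the error after $k$ iterations, with unit step and unit initial distance, by $2/(k+1)^2$. Hence the point $x$ before the last block satisfies $Zx^2\le4/m^2$. The final error is

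$$\frac\kappa2(1-z)^{2n}x^2\le\frac{2z(1-z)^{2n}}{Zm^2}\le\frac2{nm^2}\le\frac4{mN}.\qquad\square$$

**Remark 1.** The extremal scheme in Theorem 8(2) takes several forward-backward steps between extrapolations, as do the methods of [5, 6]. Theorem 5 shows that two steps do not prevent divergence. Theorem 8 shows that no arrangement of steps gives an unbounded speed-up with bounded amplification.

## 4. Applications

### 4.1. Rates of convergence

Taking $m=N/\Gamma$ in Theorem 8 gives the following result.

**Corollary 9.** *Let $\Gamma\ge1$. Suppose that, for every $N$, a fixed-weight scheme has error at most $\Gamma/(\sigma N^2)$ on (3.10). Then its worst-case error grows exponentially in $N$ over strongly convex problems with $R=1$, bounded dimension, and accepted steps bounded below independently of $N$. For Linesearches 1 and 2, the constants $L$ can also be bounded independently of $N$.*

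Even a much smaller speed-up is excluded. Let $\mu_{\min}$ denote the smallest step accepted during the run, and let $R=\operatorname{dist}(y_0,S^\star)$.

**Corollary 10.** *Let $r\ge0$. Suppose that, for every $N$, a fixed-weight scheme satisfies*

$$\Phi(u_{N+1})-\min\Phi\le\varepsilon_N\Big(\frac\sigma{\mu_{\min}}\Big)^r\frac{R^2}\sigma$$

*on every problem. Then $\liminf_N\varepsilon_NN\log N>0$. For Linesearches 1 and 2, the same holds with $1+\sigma L$ in place of $\sigma/\mu_{\min}$.*

**Proof:** On (3.10), either hypothesis bounds the error by $2^r\varepsilon_N/\sigma$. Put $m=\min\{N,1/(2^rN\varepsilon_N)\}$. If $m<1$, then $\varepsilon_N>2^{-r}/N$. Otherwise $\varepsilon_N\le1$, and Theorem 8 gives $ce^{cm}\le(CN^2)^r$. Thus $m=O(\log N)$, which proves the claim. $\square$

For comparison, the plain method with Linesearch 1 has error $O(R^2/(\mu_{\min}N))$. With Nesterov's weights and nonincreasing steps, the error is $O(R^2/(\mu_{\min}N^2))$ [4]. If the linesearch is reset and the weights remain fixed, at most a logarithmic factor of this gain can survive.

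### 4.2. The safeguarded bilevel algorithm

Consider Algorithm 2 in the appendix, with $h=\frac12\|\cdot\|^2$, $y_0=0$, and predetermined parameters. Translate the examples of Theorem 8 so that they start at $0$. Their domains are affine and contain all iterates, so the projection has no effect. After rescaling an example to a sufficiently small size, the cut-off is inactive during the first $N$ iterations. The same is true of each problem (3.10).

On these problems Algorithm 2 is a fixed-weight scheme. Hence Corollary 10 applies to it for every choice of $\hat\eta_k$, $\lambda_k$ and $\xi_k>0$.

Theorem 5 also describes the effect of a large cut-off. Take FISTA's weights and $\xi_k=\Xi/k^2$, and use the function and starting point of that theorem. Algorithm 2 follows the divergent orbit until the first $k$ with

$$\hat\eta_k\|y_k-y_{k-1}\|>\Xi/k^2.$$

By exponential growth, this index is $O(\log\Xi)$. The iterates therefore reach norm of order at least $\Xi/(\log\Xi)^2$, on a problem that does not depend on $\Xi$. This is consistent with [6, Theorem 7], which gives convergence for each fixed $\Xi$. The cut-off cannot be removed from that theorem.

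## 5. Conclusions

A reset linesearch can make Nesterov's method diverge on a smooth, strongly convex function of two variables. No other predetermined weights give both acceleration and stability: a speed-up by a factor $m$ costs an amplification $e^{\Theta(m)}$. To accelerate safely, a method built from these steps must restrict how the steps change or adapt its weights to the run.

Our examples are specially constructed and do not describe typical data. The problem in Theorem 8 may depend on $N$, and for Linesearch 0 we bound its accepted steps but not its Lipschitz constant. We leave open whether the logarithm in Corollary 10 can be removed. We also leave open whether a rate $N^{-q}$ with $1<q<2$ is possible when its constant may depend arbitrarily on $\sigma/\mu_{\min}$.

## Appendix A

For reference, we state the method of [6] in our notation, with the largest inertial weight that it allows.

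> **Algorithm 2.** Safeguarded inertial viscosity method [6].
>
> Take $x_1=y_0\in\operatorname{dom}\psi$, a contraction $f=I-t\nabla h$, and sequences $\lambda_k\in(0,1)$, $\hat\eta_k\ge0$, $\xi_k>0$. Let $T$ be given by Linesearch 2. For $k\ge1$, compute
> $$u_k=\lambda_kf(x_k)+(1-\lambda_k)x_k,\qquad y_k=T(u_k),$$
> $$\eta_k=\min\Big\{\hat\eta_k,\frac{\xi_k}{\|y_k-y_{k-1}\|}\Big\},\qquad x_{k+1}=P_{\operatorname{dom}\psi}\big(y_k+\eta_k(y_k-y_{k-1})\big),$$
> with the convention $\xi_k/0=+\infty$.
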